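# The Price of Diffusive Coupling in Distributed Linear Quadratic Tracking Control: A Hyperbolic Metric Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much linear quadratic tracking performance a given leader-follower network loses through diffusive coupling. The followers communicate over a connected undirected graph and all run the same linear time-invariant protocol, possibly dynamic, driven only by relative states. The price of the network is the ratio of the best cost guaranteed on a ball of initial errors to its centralized counterpart, in the worst case over agent dynamics and weighting matrices. We determine this price for every such network, up to absolute constant factors. It is expressed through a hyperbolic distance on the sphere punctured at the eigenvalues of the pinned Laplacian and at two auxiliary points. As a consequence, if only one of $N$ followers observes the leader, with unit weight, then the price is at least of order $\log^2N/\log\log N$. Expanders and complete graphs attain this order, whereas static gains lose a factor of at least $N/4$ in the worst case.

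## 1. Introduction

In a leader-follower multi-agent system, most followers have no access to the trajectory that they must track. A single informed follower is enough for tracking if the communication graph is connected (Hong et al. (2006)). It is much less clear what this arrangement costs, compared with a controller that sees all tracking errors.

Much of the work on distributed linear quadratic (LQ) control aims at guaranteed cost bounds, see Borrelli and Keviczky (2008) and Jiao et al. (2020). Our starting point is Jiao et al. (2019). There, a static gain is designed that keeps the tracking cost below a tolerance on a ball of initial errors. The graph enters only through the extreme eigenvalues $\lambda_1$ and $\lambda_N$ of the pinned Laplacian $\Gamma$. For leaderless systems, Zhang and Hu (2016) bounded the energy of a static design by $\kappa^2/(2\kappa-1)$ times the optimum, where $\kappa$ is the ratio of the extreme nonzero eigenvalues.

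A second line of work concerns limitations. With one informed follower, the ratio $\kappa=\lambda_N/\lambda_1$ is at least $N$ on every graph. Tegling et al. (2019) and Tegling et al. (2022) showed that introducing a leader destroys the scalability of standard static protocols, even on expanders. On lattices, Tegling et al. (2017) found that a class of dynamic relative feedback laws has the same coherence scaling as static feedback.

These results suggest a question that we have not found in the literature. *Is the loss on a given network really governed by its extreme eigenvalues, and if not, what governs it?* We answer this for identical linear time-invariant protocols of arbitrary order, in the worst case over agents and weights. The price $\Pi(\Gamma)$ defined in Section 3 satisfies

$$\Pi(\Gamma)\asymp h(\Gamma):=\inf_{0<\epsilon\le1/2}\big(\mathrm e^{d(\epsilon)}+\epsilon^{-2}\big),\tag{1}$$

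where $d(\epsilon)$ is the hyperbolic distance from $0$ to $\infty$ on the Riemann sphere punctured at

$$(1-\epsilon)\lambda_1,\ \lambda_1,\ \lambda_2,\ \ldots,\ \lambda_N,\ 2\lambda_N .$$

Thus the whole spectrum matters. With one informed follower, the cycle and the complete graph both have $\kappa\asymp N^2$, but their prices are of order $N$ and $\log^2N/\log\log N$, respectively.

Hyperbolic geometry is a classical tool for stabilization. Khargonekar and Tannenbaum (1985) used it for an interval of uncertain gains, and Eremenko (2012) surveys its role in simultaneous stabilization. We borrow from this tradition the view of a controller as a function that omits prescribed values. In our problem stabilization is always possible, and the difficulty is to control $N$ quadratic costs with constants independent of the number and position of the omitted values.

Section 2 collects the results that we quote, and Section 3 states the problem. Section 4 proves (1) and derives explicit estimates. Section 5 compares two networks, and Section 6 concludes.

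### Notation

We write $\mathbb C_+$ for the open right half-plane, $\mathbb D$ for the unit disc, $dA$ for area measure, and $B(r)$ for the closed Euclidean ball of radius $r$. For a stable strictly proper $T$, we put $\|T\|^2=\frac1{2\pi}\int_{\mathbb R}|T(i\omega)|^2d\omega$. Logarithms are natural, and $\log^+=\max(\log,0)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Preliminaries

### 2.1 Graph Theory

Let $[a_{ij}]$ and $L$ be the adjacency matrix and the Laplacian of a connected simple undirected graph on $N\ge2$ nodes. Let $g_1,\ldots,g_N\ge0$, not all zero. Then $\Gamma=L+\operatorname{diag}(g_1,\ldots,g_N)$ is positive definite (Hong et al. (2006)). Its eigenvalues are denoted by $\lambda_1\le\cdots\le\lambda_N$, and $\kappa=\lambda_N/\lambda_1$.

### 2.2 Quadratic Performance of Linear Systems

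The following facts are standard, see Jiao et al. (2019) for (a) and Trentelman et al. (2001, Chapter 10) for (b).

**Lemma 1.** *Let $\bar Q\ge0$ and $R>0$.*

*(a) The system $\dot x=\bar Ax$, $x(0)=x_0$, is stable with $\int_0^\infty x^\top\bar Qx\,dt<\gamma$ if and only if some $Y>0$ satisfies $\bar A^\top Y+Y\bar A+\bar Q<0$ and $x_0^\top Yx_0<\gamma$.*

*(b) Let $(A,B)$ be stabilizable. As $\eta\downarrow0$, the positive definite solution of $A^\top P+PA-PBR^{-1}B^\top P+\bar Q+\eta I=0$ converges to a matrix $P^+$. For $\dot x=Ax+Bu$, the infimum of $\int_0^\infty x^\top\bar Qx+u^\top Ru\,dt$ subject to $x(t)\to0$ is $x_0^\top P^+x_0$.*

### 2.3 The Hyperbolic Metric

A domain $D$ omitting at least three points of the sphere has a hyperbolic metric $\rho_D(z)|dz|$ of curvature $-1$. In particular, $\rho_{\mathbb D}(z)=2/(1-|z|^2)$ and $\rho_{\mathbb C_+}(s)=1/\operatorname{Re}s$. Holomorphic maps do not increase this metric, and covering maps preserve it.

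**Lemma 2.** *(a) If $f$ maps the hyperbolic ball of radius $\delta$ about $z\in D$ holomorphically into $D'$, then $\rho_{D'}(f(z))|f'(z)|\le\coth(\delta/2)\rho_D(z)$.*

*(b) (Hempel (1979)) If $f:D\to\mathbb C\setminus\{0,1\}$ is holomorphic, then*
$$|f'/f|\le\big(5+\big|\log|f|\big|\big)\rho_D .$$
*Hence $\log(5+|\log|f||)$ and $\log(5+\log^+|f|)$ are $1$-Lipschitz for the hyperbolic distance.*

*(c) (Weitsman (1979)) If $\mathbb C\setminus D$ consists of $0$ and a nonempty finite set of positive numbers, then $\rho_D(z)\ge\rho_D(-|z|)$.*

Part (a) is the Schwarz–Pick lemma on a disc of radius $\tanh(\delta/2)$ in the universal cover. In (b), Hempel's constant $4.376\ldots$ has been rounded up.

## 3. Problem Formulation

As in Jiao et al. (2019), the leader and the followers are

$$\dot x_r=Ax_r,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\ldots,N,$$

with states in $\mathbb R^n$.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The follower graph and the weights $g_i$ are as in Section 2.1.

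Follower $i$ is called *informed* if $g_i>0$. Stack the errors $e_i=x_i-x_r$ and the inputs $u_i$ into vectors $e$ and $u$. For $Q\ge0$ and $R>0$, the cost is

$$J=\int_0^\infty e^\top(\Gamma\otimes Q)e+u^\top(I_N\otimes R)u\ dt .$$

Follower $i$ measures $y_i=\sum_ja_{ij}(x_i-x_j)+g_i(x_i-x_r)$ and applies the protocol

$$\dot\xi_i=A_c\xi_i+B_cy_i,\qquad u_i=C_c\xi_i+Ky_i,\qquad\xi_i(0)=0.\tag{2}$$

The matrices are common to all followers, and protocol states are not exchanged. The *order* of the protocol is the dimension of $\xi_i$. Order zero gives the control laws of Jiao et al. (2019).

**Definition 1.** The protocol (2) is *admissible* if the closed-loop system with state $(e,\xi)$ is asymptotically stable.

An admissible protocol achieves tracking consensus. Define the distributed and centralized tolerances

$$\gamma_d=\inf_{\text{admissible (2)}}\ \sup_{e_0\in B(1)}J,\qquad \gamma_c=\sup_{e_0\in B(1)}\ \inf_{u:\,e(t)\to0}J .$$

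On $B(r)$ both are multiplied by $r^2$, so their ratio does not depend on the radius.

**Problem 1.** For a given $\Gamma$, determine the *price* $\Pi(\Gamma)=\sup\gamma_d/\gamma_c$. The supremum is over all $(A,B,Q,R)$ as above, of any dimensions, with $\gamma_c>0$.

## 4. The Price of Diffusive Coupling for Leader-Follower Multi-Agent Systems

We first reduce Problem 1 to a scalar extremal problem, and then bound that problem from both sides.

### 4.1 Reduction to a Scalar Agent

An orthogonal diagonalization of $\Gamma$ splits the network into the modes $\dot{\bar e}_j=A\bar e_j+B\bar u_j$, with measurement $\lambda_j\bar e_j$ and weights $\lambda_jQ$ and $R$. By Lemma 1(b), there are solutions $P>0$ of

$$A^\top P+PA-PBR^{-1}B^\top P+\lambda_NQ<0\tag{3}$$

whose largest eigenvalue is arbitrarily close to $\gamma_c$.

Let $\mathcal W$ be the set of real rational functions $w$ with $w(\frac12)=0$ and $w(\infty)=\infty$ that take none of the values $\lambda_j$ on $\operatorname{Re}s\ge0$. Put

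$$T_j(w)=\frac{\lambda_j}{\lambda_j-w},\qquad p(w)=\max_j\|T_j\circ w\|^2 .$$

**Lemma 3.** *Let $w\in\mathcal W$ and let $P>0$ satisfy (3). There is an admissible protocol of order $n(\deg w-1)$ such that*

$$J\le p(w)\,e_0^\top(I_N\otimes P)e_0\quad\text{for all }e_0.\tag{4}$$

*Moreover, $\Pi(\Gamma)=\inf_{\mathcal W}p$, and the supremum in Problem 1 is attained at $(A,B,Q,R)=(\frac12,1,0,1)$.*

*Proof.* For these scalar data, $\gamma_c=1$. Write the transfer function of a protocol as a coprime fraction $\mathsf n/\mathsf d$. Admissibility requires all polynomials $(s-\frac12)\mathsf d-\lambda_j\mathsf n$ to be Hurwitz, and this suffices for a minimal realization. Equivalently, $w=(s-\frac12)\mathsf d/\mathsf n$ belongs to $\mathcal W$. The Laplace transform of $\bar u_j$ is $-T_j(w(s))\bar e_j(0)$. Hence $\gamma_d=\inf_{\mathcal W}p$ for the scalar data, and it remains to prove (4).

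Let $(A_s,B_s,C_s,k)$ be a minimal realization of $(s-\frac12)/w$. Put $K_0=R^{-1}B^\top P$ and $A_0=A-\frac12BK_0$, and choose

$$A_c=I\otimes A_0+A_s\otimes BK_0,\quad B_c=B_s\otimes BK_0,\quad C_c=C_s\otimes K_0,\quad K=kK_0.\tag{5}$$

The $j$th scalar closed loop has state matrix $M_j$ and feedback row $K_j$, where

$$M_j=\begin{pmatrix}\frac12+\lambda_jk&C_s\\ \lambda_jB_s&A_s\end{pmatrix},\qquad K_j=\begin{pmatrix}\lambda_jk&C_s\end{pmatrix}.$$

Under (5), the corresponding matrices are $\mathcal M_j=I\otimes A_0+M_j\otimes BK_0$ and $K_j\otimes K_0$.

Let $p'>p(w)$ and let $\iota$ be the first unit vector. By Lemma 1(a), some $Y>0$ satisfies $M_j^\top Y+YM_j+K_j^\top K_j<0$ and $\iota^\top Y\iota<p'$. For the scalar agent,
$$u^2+\tfrac{d}{dt}e^2=(u+e)^2\ge0 .$$
So every closed-loop trajectory, whatever the initial protocol state, costs at least $e(0)^2$. Therefore $Y\ge\iota\iota^\top$.

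By (3), $S:=-(A_0^\top P+PA_0)>\lambda_jQ$. Since $PBK_0=K_0^\top RK_0$, we obtain

$$\begin{aligned}\mathcal M_j^\top(Y\otimes P)+(Y\otimes P)\mathcal M_j&=-Y\otimes S+(M_j^\top Y+YM_j)\otimes K_0^\top RK_0\\&<-\iota\iota^\top\otimes\lambda_jQ-K_j^\top K_j\otimes K_0^\top RK_0 .\end{aligned}$$

Thus $\mathcal M_j$ is Hurwitz and mode $j$ costs at most $p'\bar e_j(0)^\top P\bar e_j(0)$. Summing over $j$ and letting $p'\downarrow p(w)$ gives (4). $\square$

**Remark 1.** For the scalar data, a static gain $k$ is admissible only if $k<-1/(2\lambda_1)$. Its cost for $\bar e_N(0)=1$ is $(\lambda_Nk)^2/(2\lambda_N|k|-1)>\kappa/4$. So static gains lose at least a factor $\kappa/4$ in the worst case, whatever the interior eigenvalues are.

We now fix coordinates for (1). Given $\epsilon\in(0,\frac12]$, put

$$\lambda_0=(1-\epsilon)\lambda_1,\qquad v=\frac{w-\lambda_0}{2\lambda_N-w},\qquad b=\frac{\lambda_0}{2\lambda_N}.$$

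The points $w=0,\infty,\lambda_j$ become $v=-b,-1,v_j$, where $0<v_j<1$ and

$$\frac1{4\epsilon}\le\frac b{v_1}\le\frac1\epsilon.\tag{6}$$

The punctured sphere becomes $\Omega=\mathbb C\setminus\{0,v_1,\ldots,v_N\}$. Write $\varrho(v)=|v|\rho_\Omega(v)$ and $\beta(v)=\min_j\big|\log|v/v_j|\big|$. By Lemma 2(c),

$$d(\epsilon)=\int_b^1\varrho(-t)\,\frac{dt}t .$$

We will use the following estimates, which are of the type given by Beardon and Pommerenke (1978):

$$\varrho(v)\ge\frac1{5+\beta(v)}\quad(v\in\Omega),\qquad \varrho(v)\le\min\Big(\frac12,\frac\pi{2\beta(v)}\Big)\le\frac5{5+\beta(v)}\quad(v<0).\tag{7}$$

The first is Lemma 2(b) for $v/v_j$. The second follows by comparing $\Omega$ with $\mathbb C\setminus[0,\infty)$ and with the annulus $\{z:|\log|z/v||<\beta(v)\}$. Taking $\epsilon=\frac12$ gives

$$h(\Gamma)\le2\sqrt\kappa+4.\tag{8}$$

### 4.2 A Lower Bound for All Protocols

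A function $w\in\mathcal W$ need not omit the two auxiliary punctures. We show that a bound on its cost forces it to omit them on sufficiently large sets.

**Lemma 4.** *Every $w\in\mathcal W$ satisfies $h(\Gamma)\le Cp(w)$.*

*Proof.* Let $p=p(w)$. The Cauchy–Schwarz inequality for the Laplace integral gives

$$|T_j(w(s))|^2\le\frac p{2\operatorname{Re}s}.\tag{9}$$

At $s=\frac12$ this yields $p\ge1$. By (8), we may assume $\kappa\ge2$. Choose $\epsilon^{-2}=4p$. Since $T_1(\lambda_0)=1/\epsilon$, (9) shows that $w\ne\lambda_0$ on $\operatorname{Re}s>\frac14$. It remains to prove $d(\epsilon)\le\log(4p)+C$.

In this proof we use the coordinate $\chi=(w-\lambda_0)/(\lambda_N-w)$. The punctures are then $0$, $\infty$, positive numbers $\chi_j$ for the $\lambda_j<\lambda_N$, and one point of $(-\infty,-\frac32]$. For $l\ge0$, let $Z(l)$ be the hyperbolic length of $[-1,-\mathrm e^{-l}]$, and put
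$$\beta_1(l)=\min\big(l,\ \min_j|l+\log\chi_j|\big).$$
Set $Z(l)=0$ for $l<0$.

Comparison with the slit disc $\{|\chi|<\frac32\}\setminus[0,\infty)$ gives $Z'(l)\le\frac12\coth\frac{l+\log(3/2)}2\le\frac52$. Comparison with an annulus gives $Z'\le\pi/(2\beta_1)$. Hence, for $l>0$,

$$Z(l)\le\frac l2+\log3,\qquad\big(1+\beta_1(l)\big)Z'(l)\le\frac{5+\pi}2.\tag{10}$$

The function $X(s)=\chi(w(s+\frac14))$ is holomorphic on $\mathbb C_+$ and omits $0$ and all $\chi_j$. Since $\chi+1=(1-\lambda_0/\lambda_N)T_N$, we have $|X(s)+1|^2\le p/(2\operatorname{Re}s)$. In particular, $X$ is negative on $(0,\infty)$.

Let $\ell=-\log|X|$, which is harmonic. At a point with real part $x$,

$$x|\nabla\ell|\le5+\min_j|\ell+\log\chi_j|,\qquad x|\nabla\ell|\le2\ell+2\log\big(1+\sqrt{p/x}\big).\tag{11}$$

The first inequality is Lemma 2(b). The second is Harnack's gradient estimate for the function $\ell+\log(1+\sqrt{p/x})$, which is positive on $\operatorname{Re}s>x/2$.

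Put $y(t)=Z(\ell(p\mathrm e^{-t}))$ for $t\ge0$. From $|X(p)+1|^2\le\frac12$ and (10) we get $y(0)<2$. From $w(\frac12)=0$ we get $y(\log4p)=d(\epsilon)$.

Within hyperbolic distance $t+1$ of $p\mathrm e^{-t}$ we have $x\ge p\mathrm e^{-2t-1}$, so $\log(1+\sqrt{p/x})\le t+1$. At those points of this ball where $\ell\ge t+1$, (11) gives $x|\nabla\ell|\le5(1+\beta_1(\ell))$. By (10), at these points

$$x\,|\nabla(Z\circ\ell)|\le21.\tag{12}$$

Suppose that $y(t)\ge t+23$. Since $Z(t+1)\le t/2+2$, (12) shows that $\ell$ cannot fall to $t+1$ at a distance less than $1+t/42$ from $p\mathrm e^{-t}$. On that ball $|X|<1$, so $X$ omits all punctures there. Lemma 2(a) yields
$$|y'(t)|\le\coth\Big(\frac12+\frac t{84}\Big).$$
Integrating from the last $t\le\log4p$ at which $y(t)\le t+23$, we conclude that

$$d(\epsilon)\le\log(4p)+23+\int_0^\infty\Big(\coth\Big(\frac12+\frac t{84}\Big)-1\Big)dt .$$

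The integral is finite. $\square$

### 4.3 Protocol Design

The universal covering of $\Omega$ is extremal for the Schwarz–Pick lemma, but it comes so close to the punctures that the $T_j$ become very large. We show that this happens only on a small set, and then avoid that set. Define

$$f_j(v)=\frac{v_j}{v_j-v},\qquad U(v)=5+\max_j\log^+|f_j(v)| .$$

Each $f_j$ omits $0$ and $1$ on $\Omega$, so $\log U$ is $1$-Lipschitz by Lemma 2(b). On the negative axis, $U=5$.

The next bound is independent of $N$. Its use of the derivative of the covering map follows F. Nevanlinna's approach to the second main theorem, see Nevanlinna (1970).

**Lemma 5.** *If $\varphi:\mathbb D\to\Omega$ is a universal covering with $\varphi(0)<0$, then $\iint_{\mathbb D}(U\circ\varphi)^{3/2}dA\le C$.*

*Proof.* Consider the circle $|z|=t$, of hyperbolic radius $\delta=\log\frac{1+t}{1-t}$, and put $\varrho_0=\varrho(\varphi(0))\le\frac12$. We have
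$$\varrho\circ\varphi=\frac{2\,|\varphi/\varphi'|}{1-|z|^2},$$
and neither $\varphi$ nor $\varphi'$ vanishes. Hence the mean of $\log\varrho\circ\varphi$ on the circle is $\log\varrho_0-\log(1-t^2)\le\log\varrho_0+\delta$.

By (7) and Lemma 2(b), on this circle
$$\frac1{\varrho\circ\varphi}\le5+\beta\circ\varphi\le\mathrm e^\delta\big(5+\beta(\varphi(0))\big)\le\frac{5\mathrm e^\delta}{\varrho_0}.$$
Since $\log^+\varrho=\log\varrho+\log^+(1/\varrho)$, the mean of $\log^+\varrho\circ\varphi$ is at most $2\delta+\log5$.

Lemma 2(b) for $f_j$ reads $\varrho\ge|f_j-1|/(5+|\log|f_j||)$. The right side is at least $c|f_j|^{1/2}$ when $|f_j|\ge2$, so $U\le C+2\log^+\varrho$. Thus $U\circ\varphi$ has mean at most $C(1+\delta)$. It is also bounded by $5\mathrm e^\delta$ on the circle. The mean of $(U\circ\varphi)^{3/2}$ is therefore at most $C(1+\delta)\mathrm e^{\delta/2}$, which is integrable over $0<t<1$. $\square$

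For $E\subset\mathbb C_+$, let $E'$ be its open hyperbolic neighborhood of radius $1$. Let $\mu$ be the measure $|s|^{-2}dA$ on $\mathbb C_+$. The fixed point argument in the next proof comes from free probability, see Belinschi and Bercovici (2007).

**Lemma 6.** *If $\mu(E')\le1/18$, there are a holomorphic map $\psi:\mathbb C_+\to\mathbb C_+\setminus E$ and a strictly increasing function $q$ such that $\psi(q(x))=x$ and $x/2\le q(x)\le x$ for all $x>0$.*

*Proof.* Define
$$\Phi(s)=9\iint_{E'}\frac{s\,dA(\zeta)}{s^2+|\zeta|^2}=\frac92\iint_{E'}\Big(\frac1{s-i|\zeta|}+\frac1{s+i|\zeta|}\Big)dA(\zeta).$$
This function is holomorphic on $\mathbb C_+$, has nonnegative real part, and satisfies $0\le\Phi(x)\le x/2$ for $x>0$.

Let $s=x+i\omega\in E$. The disc $|\zeta-s|<x/2$ lies in $E'$, and on it $\big||\zeta|-|\omega|\big|\le3x/2$. Hence

$$\operatorname{Re}\Phi(s)\ge\frac92\cdot\frac{\pi x^2}4\cdot\frac4{13x}>\operatorname{Re}s\qquad(s\in E).\tag{13}$$

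For $\sigma\in\mathbb C_+$, the map $s\mapsto\sigma+\Phi(s)$ sends $\mathbb C_+$ into $\operatorname{Re}s\ge\operatorname{Re}\sigma$. If it had no fixed point, its Denjoy–Wolff point would be $\infty$. Wolff's lemma would then give $\operatorname{Re}\sigma+\Phi(x)\ge x$ for all $x>0$, which is false.

So there is a fixed point $\psi(\sigma)$. The map is not an automorphism, so the fixed point is unique and $|\Phi'(\psi(\sigma))|<1$. By the implicit function theorem, $\psi$ is holomorphic. By (13), it omits $E$. Finally, take $q(x)=x-\Phi(x)$, which is strictly increasing because $\Phi(x)/x\le\frac12$ is nonincreasing. $\square$

**Lemma 7.** *There is $w\in\mathcal W$ with $p(w)\le Ch(\Gamma)$ and $\deg w\le Ch(\Gamma)\log(2\kappa)$.*

*Proof.* Choose $\epsilon$ such that $H=\mathrm e^{d(\epsilon)}$ satisfies $H+\epsilon^{-2}\le2h(\Gamma)$. Let $\phi:\mathbb C_+\to\Omega$ be the universal covering with $\phi(1)=-b$ and $\phi'(1)<0$. By uniqueness it commutes with conjugation. It therefore maps $(0,\infty)$ onto $(-\infty,0)$, preserving hyperbolic length, and $\phi(H)=-1$.

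*Step 1: the set to be avoided.* Put $\tau(s)=\min(|\log|s||,|\log|s/H||)$, which is $1$-Lipschitz on $\mathbb C_+$. For $M\ge\mathrm e^3$, let $E=E_1\cup E_2$, where

$$E_1=\{s:U(\phi(s))\ge M+\tau(s)/4\},\qquad E_2=\{s:|s|\ge M,\ |\phi(s)|\le b\}.$$

For $k\in\mathbb Z$, let $S_k=\{s\in\mathbb C_+:\mathrm e^k\le|s|\le\mathrm e^{k+1}\}$. In the disc coordinate $z=(s-\mathrm e^k)/(s+\mathrm e^k)$, we have $d\mu\le C\,dA(z)$ on $S_k$.

The Lipschitz properties of $\log U$ and $\tau$ give $U\circ\phi\ge(M+\tau(\mathrm e^k))/(4\mathrm e)$ on $E_1'\cap S_k$. By Lemma 5 and Markov's inequality,

$$\mu(E_1')\le C\sum_{k\in\mathbb Z}\big(M+\min(|k|,|k-\log H|)\big)^{-3/2}\le CM^{-1/2}.$$

The set $E_2'$ meets $S_k$ only if $k\ge\log M-2$. For such $k$, Lemma 2(c) shows that $\phi(\mathrm e^k)$ has distance at least $k$ from $\{|v|\le b\}$. So $E_2'$ has distance at least $k-1$ from $\mathrm e^k$, and its area in the coordinate $z$ is at most $C\mathrm e^{-k}$. Hence $\mu(E_2')\le C/M$.

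Fix $M$ as an absolute constant for which $\mu(E')\le1/18$, and take $\psi$ and $q$ from Lemma 6.

*Step 2: a harmonic majorant.* In the coordinate $v$,

$$T_j=-\alpha_j+(1+\alpha_j)\frac{v_j+b}{v_j-v},\qquad\alpha_j=\frac{\lambda_j}{2\lambda_N-\lambda_j}\le1 .$$

By (6), $|T_j|\le1+2(1+\epsilon^{-1})|f_j|\le\mathrm e^U/\epsilon$. If $|v|\ge b$, then even $|T_j|\le3+4|f_j|\le\mathrm e^U$.

Let $s\notin E$ and $v=\phi(s)$. If $|s|\ge M$, these bounds give $|T_j|^2\le C\mathrm e^{\tau(s)/2}$. If $|s|<M$, they give $|T_j|^2\le C\epsilon^{-2}|s|^{-1/2}$. In both cases $|T_j|^2\le V(s)$, where

$$V(s)=C\operatorname{Re}\Big(\sqrt{s/H}+\sqrt{H/s}+\frac{\epsilon^{-2}}{\sqrt s\,\sqrt{s+1}}\Big).$$

Indeed, all three terms have positive real part. The first two have arguments of modulus at most $\pi/4$. For $|s|<M$, the argument of the third has modulus at most $\frac\pi4+\frac12\arctan M<\frac\pi2$. We may assume that $V_0:=V(H)\ge1$, and we have

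$$HV_0\le C(H+\epsilon^{-2})\le Ch(\Gamma).\tag{14}$$

For $z\in\mathbb D$, let $F_j(z)$ be the value of $T_j$ at $v=\phi\big(\psi\big(q(H)\frac{1-z}{1+z}\big)\big)$. These functions are holomorphic with real Taylor coefficients. Since $V$ is harmonic, the mean of $|F_j|^2$ on every circle about $0$ is at most $V_0$. Moreover,

$$F_j(0)=0,\qquad F_j(z_0)=1,\qquad z_0=\frac{q(H)-q(1)}{q(H)+q(1)}\in\Big(0,\,1-\frac1{2H}\Big].$$

*Step 3: rational approximation.* Put $\theta=(1+z_0)/2\le1-1/(4H)$. On $|z|\le\theta$ we have $|F_j|^2\le V_0/(1-\theta^2)\le C\kappa$, by (14) and (8). With $\kappa_j=\lambda_N/\lambda_j$, the definition of $T_j$ gives

$$F_j=\frac{F_N}{D_j},\qquad D_j=\kappa_j+(1-\kappa_j)F_N,\qquad\frac1{|D_j|}=\frac{|1+(\kappa_j-1)F_j|}{\kappa_j}\le C\sqrt\kappa .$$

Take the Taylor polynomial of $F_N$ of degree $\nu$, and add the multiple of $z$ that restores the value $1$ at $z_0$. Call the result $\tilde F_N$. The Taylor coefficients are bounded by $\sqrt{V_0}$, so
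$$|\tilde F_N-F_N|\le8H\sqrt{V_0}\,\mathrm e^{-\nu/(4H)}\qquad(|z|\le\theta).$$
For any prescribed absolute $c>0$, this is below $c\kappa^{-2}$ for some $\nu\le CH\log(2\kappa)$.

Define $\tilde D_j$ and $\tilde F_j$ from $\tilde F_N$ by the formulas above. If $c$ is small enough, then on $|z|\le\theta$,
$$|\tilde D_j|\ge\tfrac12|D_j|,\qquad|\tilde F_j-F_j|=\frac{\kappa_j|\tilde F_N-F_N|}{|D_j\tilde D_j|}\le1 .$$

*Step 4: the function $w$.* Put $\eta=z_0/(1-z_0)\le2H$, and define $w$ by

$$T_j(w(s))=\tilde F_j\Big(\frac{\theta\eta}{s+\eta}\Big).$$

All $j$ give the same real rational $w$, of degree at most $\nu$. The argument of $\tilde F_j$ equals $z_0$ at $s=\frac12$, vanishes at $s=\infty$, and has modulus at most $\theta$ on $\operatorname{Re}s\ge0$. Hence $w\in\mathcal W$.

The function $G_j(z)=\tilde F_j(\theta z)/z$ is holomorphic on $\overline{\mathbb D}$. Let $\Upsilon_j$ be the Poisson extension of the boundary values of $|G_j|^2$. Then $|G_j|^2\le\Upsilon_j$ and $\Upsilon_j(0)\le4V_0$. The Poisson formula for $\mathbb C_+$ at $s=\eta$ and Harnack's inequality give

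$$\|T_j\circ w\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{\eta^2}{\omega^2+\eta^2}\Big|G_j\Big(\frac\eta{i\omega+\eta}\Big)\Big|^2d\omega\le\frac\eta2\Upsilon_j(\tfrac12)\le\frac{3\eta}2\Upsilon_j(0)\le12HV_0 .$$

The claim follows from (14). $\square$

### 4.4 Solution of Problem 1

**Theorem 8.** *There are absolute constants $c_0,C_0>0$ such that, for every $\Gamma$ as in Section 2.1,*
$$c_0h(\Gamma)\le\Pi(\Gamma)\le C_0h(\Gamma).$$
*More precisely, let $r,\gamma>0$.*

*(a) Let $(A,B)$ be stabilizable, $Q\ge0$ and $R>0$. If $P>0$ satisfies (3) and*
$$C_0h(\Gamma)P<\frac\gamma{r^2}I,$$
*then an admissible protocol of the form (5), of order at most $C_0nh(\Gamma)\log(2\kappa)$, achieves $J<\gamma$ for all $e_0\in B(r)$.*

*(b) For $(A,B,Q,R)=(\frac12,1,0,1)$ we have $\gamma_c=1$, but every admissible protocol, of any order, has $J\ge c_0h(\Gamma)r^2$ for some $e_0\in B(r)$.*

*Proof.* For (a), apply Lemma 3 to the function $w$ of Lemma 7. For (b), the proof of Lemma 3 shows that the maximum of $J$ on $B(r)$ is $p(w)r^2$ for some $w\in\mathcal W$, so Lemma 4 applies. The bounds on $\Pi(\Gamma)=\inf_{\mathcal W}p$ are Lemmas 4 and 7. $\square$

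The theorem yields estimates that involve no hyperbolic geometry. For $t\ge1$, define the increasing function
$$\Psi(t)=\frac{(3+\log t)^2}{\log(3+\log t)} .$$

**Corollary 9.** *For every $\Gamma$ as in Section 2.1,*

$$c\,\Psi(\kappa)\le\Pi(\Gamma)\le C\sqrt{\lambda_N/\lambda_2}\ \Psi(\lambda_2/\lambda_1)\tag{15}$$

*and*

$$1+\log\Pi(\Gamma)\asymp1+\sum_{j=1}^{N-1}\log\Big(1+\log\frac{\lambda_{j+1}}{\lambda_j}\Big).\tag{16}$$

*Proof.* Since $\Pi\ge1$ and $\Pi\asymp h$, it suffices to estimate $h$. By (8), we may assume that $\kappa$ is large.

*Lower bound in (15).* Put $l_0=\log(1/b)\ge\log\kappa$. By $v_N\in[\frac12,1]$ and (6),
$$\beta(-\mathrm e^{-l})\le\min\big(l+1,\ l_0-l+\log(1/\epsilon)\big)\qquad(0\le l\le l_0).$$
Integrating (7) over the two halves of $[0,l_0]$ gives
$$\mathrm e^{d(\epsilon)}\ge\Big(1+\frac{l_0}{12}\Big)\Big(1+\frac{l_0}{10+2\log(1/\epsilon)}\Big).$$
If $1/\epsilon\le\log\kappa$, this is at least $c\Psi(\kappa)$. Otherwise $\epsilon^{-2}\ge c\Psi(\kappa)$.

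*Upper bound in (15).* Put $m=\log(\lambda_2/\lambda_1)$. If $m$ is below an absolute constant, use (8). Otherwise take $\epsilon=m^{-1/2}$. Then $v_2\asymp\lambda_2/\lambda_N$, $W:=\log(v_2/v_1)\asymp m$, and $l_1:=\log(b/v_1)\asymp\log m$.

Comparison with the annulus $v_1<|v|<v_2$ gives $\varrho(-v_1\mathrm e^l)\le\pi/(W\sin(\pi l/W))$. The right side has primitive $\log\tan(\pi l/2W)$, so the range $l_1\le l\le W-1$ contributes at most $\log(W^2/l_1)$ to $d(\epsilon)$. By (7), the rest contributes at most $\frac12\log(\mathrm e/v_2)$. Hence
$$h\le C\sqrt{\lambda_N/\lambda_2}\,\frac{m^2}{\log m}+m .$$

*Proof of (16).* Put $\beta_0(t)=\min_j|\log(t\lambda_N/\lambda_j)|$. The sum in (16) is comparable to
$$\mathcal I=\int_{1/\kappa}^1\frac{dt}{t(1+\beta_0(t))}=2\sum_{j=1}^{N-1}\log\Big(1+\frac12\log\frac{\lambda_{j+1}}{\lambda_j}\Big).$$
We have $v_j\lambda_N/\lambda_j\in[\frac14,1]$ whenever $\epsilon=\frac12$ or $\lambda_j\ge2\lambda_1$. So (7) gives $d(\frac12)\le C(1+\mathcal I)$.

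Conversely, let $\lambda_k$ be the least eigenvalue with $\lambda_k\ge2\lambda_1$. By (7), the part of $\mathcal I$ over $[\lambda_k/\lambda_N,1]$ is at most $Cd(\epsilon)$ for every $\epsilon$, and hence at most $C\log h$. The remaining part is at most $\log2+2\log(1+\log\kappa)$, which is at most $C(1+\log h)$ by (15). $\square$

**Corollary 10.** *Let $N\ge3$, and suppose that exactly one follower is informed, with $g_i=1$. Let $\kappa_L$ be the ratio of the largest to the smallest nonzero eigenvalue of $L$. Then*

$$c\,\frac{\log^2N}{\log\log N}\le\Pi(\Gamma)\le C\sqrt{\kappa_L}\,\frac{\log^2N}{\log\log N}.$$

*The upper bound is achieved by protocols of order at most $Cn\sqrt{\kappa_L}\log^3N$.*

*Proof.* The Rayleigh quotient of the all-ones vector gives $\lambda_1\le1/N$. Also $1\le\lambda_N\le\lambda_N(L)+1\le N+1$. Following a path from the informed follower and applying the Cauchy–Schwarz inequality gives $x_i^2\le Nx^\top\Gamma x$ for all $x\in\mathbb R^N$ and all $i$. Hence $\lambda_1\ge N^{-2}$, and $N\le\kappa\le2N^3$.

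Since $\Gamma\ge L$, we have $\lambda_2\ge\lambda_2(L)$, and so $\lambda_N/\lambda_2\le2\kappa_L$. Now apply (15) and Theorem 8(a). $\square$

On any family with bounded $\kappa_L$, such as bounded-degree expanders, the two bounds match. With one informed follower, such sparse graphs are therefore optimal among all connected undirected graphs, up to a constant factor.

**Remark 2.** The design separates the network from the agents. The filter $(A_s,B_s,C_s,k)$ depends only on the spectrum of $\Gamma$, and $P$ solves one Riccati inequality of dimension $n$. In contrast to Jiao et al. (2019), the designer uses the whole spectrum. Our constants are large and have not been optimized, so no numerical improvement is claimed for small networks.

## 5. Example

We compare two networks with $N\ge5$ followers, one of which is informed with unit weight. The first is the complete graph. The second is the cycle, which for $N=5$ is the example of Jiao et al. (2019). The results are as follows.

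| Follower graph | $\kappa$ | Worst-case loss of static gains | $\Pi(\Gamma)$ |
|---|---|---|---|
| Complete graph | $\asymp N^2$ | $\ge cN^2$ | $\asymp\log^2N/\log\log N$ |
| Cycle | $\asymp N^2$ | $\ge cN^2$ | $\asymp N$ |

For the complete graph, the eigenvalues of $\Gamma$ are $N$ and the two roots of $\lambda^2-(N+1)\lambda+1$. Since $\kappa_L=1$, the first row follows from Remark 1 and Corollary 10.

For the cycle, the numbers $4\sin^2(\pi j/N)$, $1\le j<N/2$, are eigenvalues of $\Gamma$, because $L$ has corresponding eigenvectors that vanish at the informed follower. Together with $\lambda_1\ge N^{-2}$ and $3\le\lambda_N\le5$, this gives $\kappa\asymp N^2$. So $\Pi(\Gamma)\le CN$ by (8). It remains to show that $d(\epsilon)\ge\log N-C$ for every $\epsilon$.

For $j\ge2$, these eigenvalues are at least $2\lambda_1$. They give punctures of $\Omega$ of size $\asymp j^2/N^2$, with consecutive ratios at most $1+C/j$. Let $x>0$ be such that
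$$k=\min\big(\log(1/x),\ \log(N^2x)\big)$$
exceeds a sufficiently large absolute constant. Then $x\in[b,1]$. With $g=C\mathrm e^{-k/4}\le1$, every interval $[t,(1+g)t]$ with $x\mathrm e^{-k/2}\le t\le10x\mathrm e^{k/2}$ contains a puncture.

Let $v\in\Omega$ lie in the annulus $|\log|v/x||<k/2$, and put $\Delta=|v|(|\arg v|+g)$. We can choose a puncture $v'\in[|v|,(1+g)|v|]$ and a puncture $v''$ with $\Delta\le v''-v'\le8\Delta$. The function $f(z)=(z-v')/(v''-v')$ omits $0$ and $1$ on $\Omega$, and $|f(v)|\le1$. Lemma 2(b) gives
$$\varrho(v)\ge\frac1{40(|\arg v|+g)} .$$

A path from $-x$ to the positive axis either leaves the annulus or changes $|\arg v|$ from $\pi$ to $0$ inside it. In both cases its hyperbolic length is at least $ck$. Lemma 2(a), with $D'=\mathbb C\setminus[0,\infty)$, yields
$$\varrho(-x)\ge\tfrac12\tanh(ck/2)\ge\tfrac12-\mathrm e^{-ck}.$$
The values of $\log x$ considered fill an interval of length at least $2\log N-C$. Integration gives $d(\epsilon)\ge\log N-C$, as required.

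Hence no function of $\kappa$ and $N$ that changes by bounded factors under bounded rescaling of $\kappa$ can describe the price.

## 6. Conclusion

We have determined, up to absolute constants, the worst-case price of diffusive LQ tracking on every connected undirected leader-follower network, for identical linear time-invariant protocols. The price depends on all logarithmic gaps in the spectrum of $\Gamma$ through a hyperbolic distance. The isolated small eigenvalue created by a single informed follower on an expander costs static gains a factor at least $N/4$, but costs dynamic protocols only a factor of order $\log^2N/\log\log N$. Directed graphs, and protocols that are nonidentical or time-varying, are not covered by these results.
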